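# ASYMPTOTICALLY OPTIMAL AVERAGING OF ADDITIVE TREATMENT EFFECT ESTIMATORS: THE EXACT CONDITION ON A CUBE OF GROWING DIMENSION

Claude

*Autonomous unpublished manuscript*

We determine when additive spline estimators of a conditional average treatment effect can be averaged with asymptotically optimal weights. We assume unconfoundedness, overlap, Lipschitz outcome regressions, bounded conditional second moments, and a covariate density on $[0,1]^p$ that is bounded above and away from zero, with constants that do not depend on $p$. Each candidate uses a bounded number of covariates and at most $n^{1/2-c}$ equally spaced knots. For every sequence $p=p_n\ge4$, optimality can be guaranteed whenever the best average has total squared loss of order at least $\xi_n\in[1,n]$ if and only if

$$
\xi_n^{-1}\,n^{1-(2+\epsilon)/p}\,\frac{\log(2+p/\log n)}{\log n}\to0\qquad\text{for every }\epsilon>0 .
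$$

The number of candidates is unrestricted. In particular, when the best average has loss of order $n$, optimality is attainable exactly when $\log p=o(\log n)$. The existing guarantee for nearest neighbor matching needs $p=o(\log n)$. Our weights come from a new matching criterion that uses neither $\xi_n$ nor the model constants.

## 1. INTRODUCTION

The conditional average treatment effect (CATE) describes how the effect of an intervention varies with observed characteristics. An analyst usually has several plausible models for it and may wish to average their estimates. Choosing the weights is harder than in regression, because no individual treatment effect is observed. Rolling and Yang (2014) and Rolling, Yang, and Velez (2019) use differences between matched treated and control outcomes to select and combine models. For linear candidates, Zhao et al. (2024) and Shi, Zhang, and Zhong (2023) obtain asymptotically optimal weights $\hat\omega$, meaning that

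$$
\frac{L_n(\hat\omega)}{\inf_{\omega\in\mathcal W}L_n(\omega)}\to1\quad\text{in probability}.\tag{1}
$$

Here $L_n$ is the total squared error at the $n$ sample points and $\mathcal W$ is the simplex.

The closest work is Li, Fei, Yang, and Zhang (2026), hereafter LFYZ. They average $K_n$ additive spline estimators by cross-validation with nearest neighbor matching on $p$ covariates. Their Theorem 1 establishes (1) for Lipschitz outcome regressions when the order $\xi_n$ of the smallest loss satisfies

$$
\xi_n^{-1}n^{1-2/p}\to0\qquad\text{and}\qquad\xi_n^{-1}n^{1/2}K_n^2\to0.\tag{2}
$$

Since $\xi_n=O(n)$, this forces $p=o(\log n)$ and $K_n=o(n^{1/4})$. To handle more covariates, they assume a sufficient reduction of fixed dimension.

Other work addresses related questions. Lan and Syrgkanis (2024) give oracle inequalities for CATE aggregation whose remainders involve the errors of nuisance estimators. Liu, Cui, and Yang (2026) use matching to test the fit of a given estimator. Minimax rates for the CATE itself, in fixed dimension, are studied by Gao and Han (2020), Kennedy et al. (2024), Hou and Li (2026), and Liu and Neykov (2026).

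In this article, we replace (2) by a condition that is necessary and sufficient on the cube when $p\ge4$. We keep the additive candidates, the averaging estimator and the loss of LFYZ, and change the rule that selects the weights. Under the assumptions in the abstract, the result differs from theirs in four ways.

First, the dimension may grow as fast as $n^{o(1)}$, without sparsity, additivity of the truth, or dimension reduction. Second, for fixed $p$ the requirement becomes $\xi_n\ge n^{1-2/p-o(1)}$. This admits losses, such as $n^{1-2/p}\exp\{-(\log n)^{0.99}\}$, that are much smaller than the bound $n^{1-2/p}$ on the total squared bias of nearest neighbor matching. Third, the restriction on $K_n$ disappears. Fourth, when our condition fails, every weight choice fails for some distributions, even with two candidates and a known uniform covariate distribution.

Several ingredients have known origins. The factor $\log(2+p/\log n)/\log n$ appears in high-dimensional approximation theory (Kühn, Mayer, and Ullrich, 2016). Bizeul and Klartag (2025) obtain the rate $\log p/\log n$ for Lipschitz regression over a range of large dimensions. Where such a regression bound applies, sufficiency could also be obtained by projecting a pilot estimator onto the candidates, so our main contribution in that range is necessity. In low dimension that route fails, because the regression error $n^{-2/(p+2)}$ far exceeds $n^{-2/p}$.

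Our criterion estimates a polynomial approximation to an inverse by $U$-statistics, an idea found in Robins et al. (2008) and Kong and Valiant (2018). We combine it with the standard identity between Lipschitz constants and commutators of a Dirac operator (Connes, 1994). This gives a bound on the matching bias that does not depend on $p$.

The lower bound perturbs the propensity score and an outcome regression jointly, as in Robins et al. (2009). It also uses moment matching, applied to treatment effects by Zeng et al. (2024), random partitions by balls (Andoni and Indyk, 2006), and the smoothing of bounded functions into Lipschitz ones, as in Bizeul and Klartag (2025).

Section 2 gives the framework and Section 3 defines the weights. Section 4 states the results and Section 5 concludes. All proofs are in the Appendix.

## 2. MODEL FRAMEWORK

We observe independent copies $(U_i,T_i,Y_i)$, $i=1,\dots,n$, of covariates $U\in\mathbb U\subset[0,1]^p$, a treatment $T\in\{0,1\}$, and an outcome $Y=Y(T)$. The distribution may change with $n$. Let

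$$
\mu_t(u)=\mathrm E\{Y(t)\mid U=u\},\qquad\Delta=\mu_1-\mu_0,\qquad e(u)=\mathrm P(T=1\mid U=u).
$$

We consider two settings.

- **Setting A.** $\mathbb U=[0,1]^p$, and $p=p_n$ is arbitrary.
- **Setting B.** $p$ is fixed, and $\mathbb U$ is a fixed, unknown, compact convex set with nonempty interior.

Setting A is our main subject. Setting B covers the more general supports allowed by LFYZ. Fix constants $\eta\in(0,1/2)$ and $B\ge1$.

**Condition 1.** $T$ is independent of $\{Y(0),Y(1)\}$ given $U$, and $\eta<e(u)<1-\eta$.

**Condition 2.** $U$ has a density $f$ with $B^{-1}\le f\le B$ on $\mathbb U$.

**Condition 3.** $\mu_0$ and $\mu_1$ are $B$-Lipschitz in the Euclidean norm, and $\mathrm E(Y^2\mid U,T)\le B^2$.

These correspond to Conditions 1–4 of LFYZ, without their fourth moments or their assumptions on the variance functions. Neither $e$ nor $f$ need be continuous. When $p$ grows, requiring $B$ to stay fixed is a real restriction, particularly on the dependence among covariates.

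**Notation.** Write $\ell=\log n$, $f_1=ef$ and $f_0=(1-e)f$. The Euclidean norm is $|\cdot|$. The norm and inner product of $L^2(P_U)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. Their empirical versions, averaged over an index set $I$, carry the subscript $I$. The Lebesgue $L^2$ norm and its operator norm are both written $\|\cdot\|_2$. A function used as an operator acts by multiplication, and $[A,A']=AA'-A'A$. Positive constants $c,C$ may change from line to line. They never depend on $n$ or, in Setting A, on $p$.

### 2.1. Estimation Method

An *arm model* is a space of additive splines, with intercept, in at most $\bar p$ of the covariates. The splines have degree $\gamma\ge1$, and all components use the same partition of $[0,1]$ into at most $m_n$ equal intervals. The integers $\bar p$ and $\gamma$ are fixed, and

$$
m_n\le n^{1/2-c_0}\quad\text{for some }c_0>0.
$$

The choice $m_n\asymp n^{1/(2d+1)}$ with $d>1/2$ in LFYZ meets this bound for large $n$.

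Candidate $k\in\{1,\dots,K_n\}$ consists of one model for each arm. Its estimator $\hat\Delta_k$ is the least squares fit in the treated sample minus the least squares fit in the control sample. The number $A_n$ of distinct arm-specific fits satisfies

$$
A_n\le\min\{2K_n,\ 2(p+1)^{\bar p}m_n\}.\tag{3}
$$

## 3. MODEL AVERAGING AND THE WEIGHT CHOICE CRITERION

### 3.1. Model Averaging Estimator

For $\omega\in\mathcal W=\{\omega\in[0,1]^{K_n}:\sum_k\omega_k=1\}$, set

$$
\hat\Delta_\omega=\sum_k\omega_k\hat\Delta_k,\qquad L_n(\omega)=\sum_{i=1}^n\{\hat\Delta_\omega(U_i)-\Delta(U_i)\}^2 .
$$

Let $\tilde\Delta_k$ and $\tilde\Delta_\omega$ be the same estimators computed from the first $\lceil n/2\rceil$ observations, called the training sample. They are used only to choose the weights.

### 3.2. Weight Choice Criterion

**The matching kernel.** Fix a resolution $\sigma>0$. In Setting A, let $M=\lceil1/(\sigma\sqrt p)\rceil$ and divide the cube into $M^p$ congruent subcubes, indexed by $y\in\{0,\dots,M-1\}^p$. For $\alpha\in\{0,1,\dots\}^p$, let $\chi_{y,\alpha}$ vanish outside subcube $y$, and on it let

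$$
\chi_{y,\alpha}(u)=M^{p/2}\prod_{v:\alpha_v>0}\sqrt2\cos\{\pi\alpha_v(Mu_v-y_v)\}.
$$

These functions form an orthonormal basis for Lebesgue measure. With $\phi(x)=\{\max(1-x^2,0)\}^2$, define

$$
H(u,u')=\sum_{y,\alpha}\phi(\sigma M|\alpha|)\,\chi_{y,\alpha}(u)\chi_{y,\alpha}(u').
$$

Put $N=M^p$ and $\Lambda=\#\{\alpha\in\mathbb Z^p:\sigma M|\alpha|<1\}$, and write $Hh=\int H(\cdot,u')h(u')\,du'$.

In Setting B, let $\bar\sigma=\min(\sigma,1)$, $N=\bar\sigma^{-p}$, $\Lambda=1$ and $H(u,u')=N\,\mathbb I(|u-u'|\le\bar\sigma)$.

In both settings $H$ is symmetric and

$$
|H(u,u')|\le\Lambda N,\qquad\int|H(u,u')|\,du'\le C\Lambda.\tag{4}
$$

We measure the variance cost of the resolution by $\Gamma(\sigma)=\Lambda\max(1,N/n)$.

**The matched effects.** Take an order $q\ge1$, a working estimate $h$ of $\Delta$, and disjoint groups of observations $I_0,\dots,I_{2q}$ of size $\nu$. Let $s=q^{-1/2}$, and define $c_1,\dots,c_q$ by

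$$
\sum_{a=1}^qc_ax^a=1-(1-sx)^q .
$$

In Setting A, for $i_0\in I_0$, set

$$
\hat\tau_{i_0}=(Hh)(U_{i_0})+\sum_{a,b=1}^q\frac{c_ac_b}{\nu^{a+b}}\sum_{i_1\in I_1,\dots,i_{a+b}\in I_{a+b}}w_{a,b}\,\{Y_{i_{a+b}}-Y_{i_a}-(Hh)(U_{i_{a+b}})\},\tag{5}
$$

where

$$
w_{a,b}=\prod_{v=1}^{a+b}H(U_{i_{v-1}},U_{i_v})\prod_{v=1}^{a}(1-T_{i_v})\prod_{v=a+1}^{a+b}T_{i_v}.
$$

Thus $i_0$ is linked to a chain of $a$ controls followed by $b$ treated units, and the last treated outcome is compared with the last control outcome. In Setting B, replace $H(U_{i_{v-1}},U_{i_v})$ by $H(U_{i_0},U_{i_v})$, and replace both values of $Hh$ in (5) by $h(U_{i_0})$.

**The weights.** Let $J=\lceil2\log_2n\rceil$ and $\bar q=\lceil\sqrt\ell\rceil$. From the observations outside the training sample, form $J$ disjoint folds. Fold $j$ has groups $I_{j,0},\dots,I_{j,2\bar q}$, each of size

$$
\nu=\left\lfloor\frac{\lfloor n/2\rfloor}{J(2\bar q+1)}\right\rfloor\asymp n\ell^{-3/2}.
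$$

Put $r_j=2^{-j}n$ and start from equal weights $\omega^{(0)}$. For $j=1,\dots,J$, proceed as follows.

*Step 1.* Let $q_j$ be the largest $q\in\{1,\dots,\bar q\}$ with $\Gamma(r_j/q)\le n^{1/q^2}$. If there is none, set $\omega^{(j)}=\omega^{(j-1)}$ and go to the next fold.

*Step 2.* Compute (5) on fold $j$ with $q=q_j$, $\sigma=r_j/q_j$ and $h=\tilde\Delta_{\omega^{(j-1)}}$.

*Step 3.* Let $\omega^{(j)}$ solve the convex program

$$
\min_{\omega\in\mathcal W}\sum_{i\in I_{j,0}}\{\hat\tau_i-\tilde\Delta_\omega(U_i)\}^2\quad\text{subject to}\quad\|\tilde\Delta_\omega-\tilde\Delta_{\omega^{(j-1)}}\|_{I_{j,0}}\le r_j.\tag{6}
$$

The selected weight vector is $\hat\omega=\omega^{(J)}$.

**Remark 1.** The constraint in (6) makes the rule adaptive. Late folds may use resolutions too fine for the data, but they can move the estimate only slightly. Hence the size of the smallest loss need not be known.

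## 4. ASYMPTOTIC PROPERTIES

### 4.1. Asymptotic Optimality

Let $\xi_n\in[1,n]$ be nonrandom, and put $z_n=(\xi_n/n)^{1/2}$. In LFYZ, $\xi_n$ is the smallest loss at the quasi-true coefficients. Here it serves as a lower bound on the order of $\inf_\omega L_n(\omega)$.

**Condition 4.** There are nonrandom functions $\Delta_k^*$ and numbers $D_n\ge1$ such that:

(i) each of the families $\{\tilde\Delta_k\}$ and $\{\Delta_k^*\}$ spans a space of dimension at most $D_n$;

(ii) with probability tending to one, all these functions are bounded by a constant $C$;

(iii) $\max_k\{\|\hat\Delta_k-\Delta_k^*\|^2_{\{1,\dots,n\}}+\|\tilde\Delta_k-\Delta_k^*\|^2\}=O_p(D_n/n)$.

**Condition 5.** For every $\epsilon>0$, $\ \xi_n^{-1}n^{1-(2+\epsilon)/p}\,\ell^{-1}\log(2+p/\ell)\to0$.

**Condition 6.** $D_n=O(n^{-c}\xi_n)$ for some $c>0$.

Condition 4 plays the role of Lemma 2 and Condition 7 of LFYZ. We verify it in Setting A; in Setting B it is an assumption. Condition 5 is the essential one. Write $\Delta^*_\omega=\sum_k\omega_k\Delta_k^*$ and $\delta_n=\ell^2(D_n/n)^{1/2}$.

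**LEMMA 1.** *In Setting A, suppose that Conditions 1–3 hold and $\log A_n=O(\ell)$. Then Condition 4 holds with $D_n=A_n+m_n\ell$, where $\Delta_k^*$ is the difference of the two population least squares fits.*

**LEMMA 2.** *Under Conditions 1–4, the following hold with probability tending to one, simultaneously for all $\omega,\omega'\in\mathcal W$ and $j\le J$.*

*(i) The numbers $\{L_n(\omega)/n\}^{1/2}$, $\|\tilde\Delta_\omega-\Delta\|$ and $\|\Delta_\omega^*-\Delta\|$ differ by at most $\delta_n$.*

*(ii) The numbers $\|\tilde\Delta_\omega-\tilde\Delta_{\omega'}\|_{I_{j,0}}$ and $\|\tilde\Delta_\omega-\tilde\Delta_{\omega'}\|$ differ by at most $\delta_n$.*

The next two lemmas give the bias and variance of (5) for a nonrandom $h$ bounded by a constant. Let $\tau(u)=\mathrm E(\hat\tau_{i_0}\mid U_{i_0}=u)$.

**LEMMA 3.** *Under Conditions 1–3, there are constants $C,q_0$ such that, for all $q\ge q_0$ and $\sigma>0$,*

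$$
\|\tau-\Delta\|\le Cq^{-1/2}\{q\sigma+\|h-\Delta\|\}.
$$

**LEMMA 4.** *Under Conditions 1–3, for every $g\in L^2(P_U)$,*

$$
\mathrm{Var}\,\langle\hat\tau,g\rangle_{I_0}\le n^{-1}\|g\|^2\{C\,\Gamma(\sigma)\,n/\nu\}^{6q}.
$$

**LEMMA 5.** *Under Condition 5, $\sup_{\sigma\ge cz_n}\log\Gamma(\sigma)=o(\ell)$ for every fixed $c>0$.*

**THEOREM 1.** *In either setting, under Conditions 1–6, the weights of Section 3.2 satisfy*

$$
L_n(\hat\omega)\le\{1+o_p(1)\}\inf_{\omega\in\mathcal W}L_n(\omega)+o_p(\xi_n).
$$

*In particular, (1) holds if $\xi_n/\inf_\omega L_n(\omega)=O_p(1)$.*

In Setting A, under Conditions 1–3, the requirements (2) imply Conditions 4–6. Indeed, the first part of (2) gives $p=o(\ell)$ and then Condition 5. The second part gives Conditions 4 and 6 through (3) and Lemma 1. So for every $p$, Theorem 1 covers the whole range (2).

### 4.2. Necessity and the Largest Possible Dimension

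Consider two candidates. The treatment model uses only the first covariate in one candidate and only the second covariate in the other. Both have the same control model, which uses only the third covariate.

**THEOREM 2.** *In Setting A with $p\ge3$, suppose that $n^cm_n\le\xi_n\le n$ for some $c>0$ and that Condition 5 fails. For the two candidates above, there is $c_*>0$ with the following property. For every weight choice $\check\omega$, possibly randomized, there is a sequence of distributions satisfying Conditions 1–3, with uniform covariates, such that*

$$
\mathrm P\Big\{\inf_\omega L_n(\omega)\ge c_*\xi_n\Big\}\to1,\qquad
\limsup_{n\to\infty}\mathrm P\Big\{L_n(\check\omega)\ge(1+c_*)\inf_\omega L_n(\omega)\Big\}\ge\frac12 .
$$

Call $\xi_n$ *attainable* if, for every sequence of candidate lists as in Section 2.1, some weight choice satisfies (1) along every sequence of distributions that obeys Conditions 1–3 and has $\xi_n/\inf_\omega L_n(\omega)=O_p(1)$.

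**COROLLARY 1.** *In Setting A with $p=p_n\ge4$, a sequence $\xi_n\in[1,n]$ is attainable if and only if Condition 5 holds. In that case the weights of Section 3.2 attain it, whatever the value of $K_n$. In particular:*

*(i) for fixed $p$, $\xi_n$ is attainable if and only if $\liminf_n\log\xi_n/\log n\ge1-2/p$;*

*(ii) for $p\ge c\log n$, $\xi_n$ is attainable if and only if $n\log(2+p/\log n)/\log n=o(\xi_n)$;*

*(iii) $\xi_n=n$ is attainable if and only if $\log p=o(\log n)$.*

**Remark 2.** For $p\le3$, Theorem 1 still applies, but Condition 6 is a separate requirement that we do not claim to be necessary. We prove necessity only on the cube. We also make no claim that the nearest neighbor weights of LFYZ are optimal outside (2).

## 5. CONCLUSION

Under Conditions 1–3 on a cube of dimension at least four, Condition 5 characterizes when additive spline estimators of the CATE can be averaged optimally. One rule attains the whole range. It allows $n^{o(1)}$ covariates, and polynomially many covariates are impossible without further assumptions.

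The results are asymptotic. The sample splitting was designed to keep the proofs simple, and we have not studied finite-sample performance. A practical version of the criterion, and a theory for strongly dependent covariates in high dimension, remain open.

## APPENDIX: PROOFS

### A.1. Proof of Lemma 1

Fix an arm $t$ and an arm model $\mathcal S$. Write $g\in\mathcal S$ as $g_0+\sum_vg_v(u_v)$, where $g_0$ is constant and $\int g_v=0$. The terms are orthogonal for Lebesgue measure, and $\|g_v\|_\infty^2\le Cm_n\|g_v\|_2^2$. Since $c\le f_t\le C$, a vector $b(u)$ of $L^2(f_t)$-orthonormal basis functions of $\mathcal S$ satisfies $|b(u)|^2\le Cm_n$.

*The population fit is bounded.* Let $g^*$ be the $L^2(f_t)$ projection of $\mu_t$ onto $\mathcal S$. Its components have bounded $L^2$ norms. Put $w_v(u_v)=\int f_t\,du_{-v}$. By the normal equations, $g_v^*$ is the $L^2(w_v)$ projection onto the univariate splines of the bounded function

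$$
\rho_v=w_v^{-1}\int\Big(\mu_t-g_0^*-\sum_{v'\ne v}g^*_{v'}\Big)f_t\,du_{-v}.
$$

Let $\varphi_i$ be the B-splines, summing to one, on the $m$ intervals of the model. The matrix $G=(m\int\varphi_i\varphi_{i'}w_v)$ has bandwidth $\gamma$. Its eigenvalues lie in some $[c,C]$, by the stability relation $m\|\sum\beta_i\varphi_i\|_2^2\asymp|\beta|^2$ (Schumaker, 1981). In the series $G^{-1}=C^{-1}\sum_{j\ge0}(I-G/C)^j$, the $j$th power has absolute row sums at most $(2\gamma j+1)^{1/2}(1-c/C)^j$. Hence the coefficients $G^{-1}(m\int\varphi_i\rho_vw_v)_i$ of $g_v^*$ are bounded, and $\|g^*\|_\infty\le C$.

*The sample fits are close to it.* We use the matrix Chernoff inequality (Tropp, 2012). It states that an average of $n'$ independent positive semidefinite $d\times d$ matrices, with mean $I$ and norm at most $R$, has spectrum in $[1/2,3/2]$ except with probability at most $2d\exp(-cn'/R)$.

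Apply it to $\mathbb I(T_i=t)b(U_i)b(U_i)'$ on the training sample and on the full sample. Apply it also, without the indicator, to an $L^2(P_U)$-orthonormal basis. A union bound shows that, with probability tending to one, all sample Gram matrices have bounded inverses and $\|g\|_{\{1,\dots,n\}}\le C\|g\|$ on every arm model.

The vectors $X_i=\mathbb I(T_i=t)b(U_i)\{Y_i-g^*(U_i)\}$ have mean zero, and $|X_i|^2\le Cm_n(Y_i^2+1)$ for all arm models. For fixed vectors $x_i$ and independent random signs $\varepsilon_i$,

$$
\mathrm P\Big(\Big|\sum\varepsilon_ix_i\Big|>r\Big)\le2\exp\Big\{-r^2\Big/\Big(2\sum|x_i|^2\Big)\Big\}
$$

(Pinelis, 1994). Symmetrization therefore gives, for either sample $I$,

$$
\mathrm E\max_{t,\mathcal S}\Big||I|^{-1}\sum_{i\in I}X_i\Big|^2\le Cm_n\log(2A_n)/n .
$$

Thus the fits differ from $g^*$ by $O_p(m_n\ell/n)$ in both squared norms, uniformly over the arm models. In squared supremum norm they differ by $O_p(m_n^2\ell/n)=o_p(1)$. This proves parts (ii) and (iii) of Condition 4. Part (i) holds because there are only $A_n$ arm-specific fits. ∎

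### A.2. Proof of Lemma 2

For a fixed $g$ with $|g|\le C$, Bernstein's inequality gives

$$
\big|\|g\|_I^2-\|g\|^2\big|\le C\{\|g\|(x/|I|)^{1/2}+x/|I|\}
$$

with probability at least $1-2\exp(-x)$. This implies $|\|g\|_I-\|g\||\le C(x/|I|)^{1/2}$.

A uniformly bounded subset of a space of dimension at most $D_n+1$ has a $1/n$-net in supremum norm of size at most $(Cn)^{D_n+1}$. Take $x=CD_n\ell$. For $|I|\ge\nu$, the two norms then differ on the whole subset by at most $C(D_n\ell/\nu)^{1/2}=o(\delta_n)$, except with probability at most $1/n$.

Apply this to $\{\Delta_\omega^*-\Delta\}$ on the full sample. Condition 4(iii) and the triangle inequality give (i). For (ii), condition on the training sample and apply it to $\{\tilde\Delta_\omega-\tilde\Delta_{\omega'}\}$ on each of the $J$ groups $I_{j,0}$. ∎

### A.3. Proof of Lemma 3

*Setting A.* We first show that every Lipschitz function $\mu$ satisfies

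$$
\|[H,\mu]\|_2\le C\sigma\,\mathrm{Lip}(\mu),\tag{7}
$$

with an absolute constant $C$.

Let $\Omega$ be the union of the open subcubes, and let $\nabla$ be the gradient with domain the Sobolev space $W^{1,2}(\Omega)$. Then $\nabla^*\nabla$ is the Neumann Laplacian, with eigenfunctions $\chi_{y,\alpha}$ and eigenvalues $\pi^2M^2|\alpha|^2$. The operator

$$
\mathcal D=\begin{pmatrix}0&\nabla^*\\\nabla&0\end{pmatrix}
$$

is self-adjoint on $L^2(\Omega)\oplus L^2(\Omega;\mathbb C^p)$. Because $\phi$ is even, $\phi(\sigma\mathcal D/\pi)$ is a function of $\mathcal D^2$. It is therefore block diagonal, and its first block is $H$.

Multiplication by $\mu$ preserves the domain of $\nabla$ and, by duality, that of $\nabla^*$. The product rule gives

$$
[\mathcal D,\mu](g,w)=(-\nabla\mu\cdot w,\ g\nabla\mu),
$$

so $\|[\mathcal D,\mu]\|_2\le\mathrm{Lip}(\mu)$. Differentiating $\exp(it\mathcal D)\,\mu\exp(-it\mathcal D)$ in $t$ on the domain of $\mathcal D$ yields $\|[\exp(it\mathcal D),\mu]\|_2\le|t|\,\mathrm{Lip}(\mu)$.

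Finally, $\phi(x)=\int\hat\phi(t)\exp(itx)\,dt$ with $|\hat\phi(t)|\le C(1+|t|)^{-3}$, since $\phi$ has compact support and $\phi''$ has bounded variation. Thus $\int|t\hat\phi(t)|\,dt<\infty$, and (7) follows.

Now put $R_t=(I-sHf_t)^q$ and $Q_t=I-R_t=\sum_ac_a(Hf_t)^a$. Integrating (5) along the chain gives

$$
\tau=Hh+Q_0Q_1(\mu_1-Hh)-Q_0(\mu_0\,Q_11).
$$

Substituting $\mu_1=\mu_0+\Delta$, we obtain

$$
\tau-\Delta=Q_0[Q_1,\mu_0]1+(R_0+Q_0R_1)\{H(h-\Delta)+(H\Delta-\Delta)\}.\tag{8}
$$

Since $0\le H\le I$, the self-adjoint operator $S_t=f_t^{1/2}Hf_t^{1/2}$ has spectrum in $[0,B]$. Moreover,

$$
(I-sHf_t)^i=f_t^{-1/2}(I-sS_t)^if_t^{1/2},\qquad R_tH=f_t^{-1/2}(I-sS_t)^qS_tf_t^{-1/2}.
$$

Let $q\ge B^2$, so that $sB\le1$. The first identity bounds all powers of $I-sHf_t$ by one constant. The second gives $\|R_tH\|_2\le C/(sq)=Cq^{-1/2}$. Next,

$$
[Q_1,\mu_0]=s\sum_{i=0}^{q-1}(I-sHf_1)^i\,[H,\mu_0]f_1\,(I-sHf_1)^{q-1-i},
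$$

which has norm at most $Cq^{1/2}\sigma$ by (7). Also $H1=1$, so $\|H\Delta-\Delta\|_2=\|[H,\Delta]1\|_2\le C\sigma$. Insert these bounds in (8) and use the equivalence of $\|\cdot\|$ and $\|\cdot\|_2$.

*Setting B.* Let $\pi_t(u)=\int H(u,u')f_t(u')\,du'$. By convexity, the part of $\mathbb U$ within distance $\bar\sigma$ of $u\in\mathbb U$ contains a copy of $\mathbb U$ scaled by $\bar\sigma/\max(1,\operatorname{diam}\mathbb U)$. Hence $c\le\pi_t\le C$.

The local mean $\bar\mu_t=\pi_t^{-1}H(f_t\mu_t)$ is within $B\sigma$ of $\mu_t$. Taking expectations in the modified form of (5) gives

$$
\tau=h+w\,(\bar\mu_1-\bar\mu_0-h),\qquad w=\prod_{t=0}^1\{1-(1-s\pi_t)^q\}.
$$

For large $q$, we have $1-Cq^{-1/2}\le w\le1$. Therefore $|\tau-\Delta|\le2B\sigma+Cq^{-1/2}|h-\Delta|$. ∎

### A.4. Proof of Lemma 4

Fix $a,b$ and put $r=a+b\le2q$. Apart from the factor $c_ac_b$, the corresponding term of $\langle\hat\tau,g\rangle_{I_0}$ is an average of identically distributed variables $\Psi$, indexed by $I_0\times\dots\times I_r$.

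Two summands with no common index are independent. Suppose that $\Psi$ and $\Psi'$ have the same indices in exactly $k\ge1$ specified positions. Such pairs make up a fraction at most $\nu^{-k}$ of all pairs, and their covariance is at most $\mathrm E|\Psi\Psi'|$.

Given the covariates and treatments, the product of the two expressions in braces in (5) has absolute mean at most $C\Lambda^2$. The factors $H$ in $\Psi\Psi'$ are the $2r$ edges of a connected multigraph on $2r+2-k$ vertices. Choose a spanning tree, and bound each of the other $k-1$ edges by $\Lambda N$.

Next use $|g(U_{i_0})g(U_{i_0'})|\le\{g^2(U_{i_0})+g^2(U_{i'_0})\}/2$. For each of the two terms, root the tree at the argument of $g^2$ and integrate out the leaves one at a time using (4). This gives

$$
\mathrm E|\Psi\Psi'|\le(C\Lambda)^{2r+2}N^{k-1}\|g\|^2 .
$$

Summing over the sets of common positions, the variance of the average is at most

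$$
2^{r+1}(C\Lambda)^{2r+2}\,\nu^{-1}\max(1,N/\nu)^r\,\|g\|^2 .
$$

The first term of (5) contributes variance at most $C\Lambda^2\|g\|^2/\nu$. Since $\sum_a|c_a|\le2^q$, the triangle inequality for standard deviations completes the proof. ∎

### A.5. Proof of Lemma 5

Take any sequence $\sigma\ge cz_n$, and put $x=\sigma^{-2}$. By Condition 5, for each $\epsilon>0$,

$$
x\log(2+p/\ell)=o(n^{(2+\epsilon)/p}\ell).\tag{9}
$$

In Setting B this gives $N\le n^{1+\epsilon/2}\ell^{p/2}$ for large $n$, which suffices.

In Setting A, put $R=(\sigma M)^{-2}\le\min(x,p)$. An integer vector with $|\alpha|^2<R$ has $\sum_v|\alpha_v|\le\lfloor R\rfloor$. For an integer $1\le k\le p$, at most $\binom{2p+k}{k}\le(9p/k)^k$ integer vectors have $\sum_v|\alpha_v|\le k$. The function $y\log(9p/y)$ increases on $(0,p]$, so

$$
\log\Lambda\le y\log(9p/y)\quad\text{with }y=\min(x,p).
$$

It is enough to consider two kinds of subsequence.

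If $p/\ell\to0$, then $\log\Lambda\le p\log9=o(\ell)$. By (9), $M\le2n^{(1+\epsilon/2)/p}(\ell/p)^{1/2}$ for large $n$. Hence

$$
\log N\le(1+\epsilon/2)\ell+p\log\{2(\ell/p)^{1/2}\}=\{1+\epsilon/2+o(1)\}\ell .
$$

As $\epsilon$ is arbitrary, $\log\Gamma(\sigma)=o(\ell)$.

If $p/\ell$ is bounded away from zero, (9) gives $x\log(2+p/\ell)=o(\ell)$. For large $n$ we then have $x\le p$ and $N=1$. Also $\log\Lambda\le x\log(9p/\ell)+x\log(\ell/x)=o(\ell)$. ∎

### A.6. Proof of Theorem 1

We work with training samples for which Condition 4(ii) holds. Let $h^\circ$ minimize $\|h-\Delta\|$ over the convex set $\{\tilde\Delta_\omega:\omega\in\mathcal W\}$. Put

$$
z^\circ=\|h^\circ-\Delta\|,\qquad\zeta=z^\circ+z_n,\qquad h_j=\tilde\Delta_{\omega^{(j)}}.
$$

Fix $\epsilon\in(0,1)$ and let $\mathcal J=\{1\le j\le J:r_j\ge\epsilon z_n\}$. Condition 6 gives $J\delta_n=o(z_n)$.

*Step 1: the noise.* For any fixed $q$, Lemma 5 gives $\Gamma(r_j/q)\le n^{1/q^2}$ for all $j\in\mathcal J$ once $n$ is large. Hence $\min_{j\in\mathcal J}q_j\to\infty$. Uniformly over $\mathcal J$, the last factor in Lemma 4 is therefore at most

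$$
n^{6/q_j}(C\ell^{3/2})^{6\bar q}=n^{o(1)}.
$$

Let $\tau_j$ be the mean function of the matched effects in fold $j$, given the training sample and the earlier folds. Define

$$
Z_j=\sup_g\big|\langle\hat\tau-h^\circ,g\rangle_{I_{j,0}}-\langle\tau_j-h^\circ,g\rangle\big|,
$$

where $g$ ranges over the unit ball of the span of the $\tilde\Delta_k$. Expand $g$ in an orthonormal basis and apply Lemma 4 conditionally. As $h^\circ$ is bounded, the conditional mean of $Z_j^2$ is at most $D_nn^{-1+o(1)}$. Summing over $j$ and using Condition 6 gives $\max_{j\in\mathcal J}Z_j=o_p(z_n)$.

From now on, we work on the event of Lemma 2 intersected with $\{\max_{j\in\mathcal J}Z_j+2\delta_n\le\epsilon z_n/8\}$. Its probability tends to one.

*Step 2: contraction.* We claim that, for large $n$,

$$
\|h_j-h^\circ\|\le r_j/4\quad\text{whenever }r_j\ge\epsilon\zeta.\tag{10}
$$

This holds for $j=0$ because $r_0=n$. Suppose that it holds for $j-1$ and that $r_j\ge\epsilon\zeta$. Then $\|h_{j-1}-h^\circ\|_{I_{j,0}}\le r_j/2+\delta_n\le r_j$, so $h^\circ$ is feasible in (6).

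Put $g=h_j-h^\circ$. The first-order conditions for $h_j$ and for $h^\circ$ give

$$
\|g\|_{I_{j,0}}^2\le\langle\hat\tau-h^\circ,g\rangle_{I_{j,0}},\qquad\langle\Delta-h^\circ,g\rangle\le0 .
$$

By Lemma 2(ii),

$$
\|g\|^2-2\delta_n\|g\|\le\|g\|^2_{I_{j,0}}\le(\|\tau_j-\Delta\|+Z_j)\,\|g\|.
$$

Since $\|h_{j-1}-\Delta\|\le r_j/2+z^\circ\le(1+1/\epsilon)r_j$, Lemma 3 gives

$$
\|\tau_j-\Delta\|\le Cq_j^{-1/2}(2+1/\epsilon)\,r_j\le r_j/8
$$

for large $n$, uniformly in $j$. Thus $\|g\|\le r_j/8+Z_j+2\delta_n\le r_j/4$, which proves (10).

*Step 3: the remaining folds.* Let $j_0$ be the last index with $r_{j_0}\ge\epsilon\zeta$. It exists because $\zeta$ is bounded. Since $r_J\le1/n<\epsilon z_n$ for large $n$, we have $j_0<J$ and $r_{j_0}<2\epsilon\zeta$. By (10), the constraint in (6), and Lemma 2(ii),

$$
\|h_J-h^\circ\|\le r_{j_0}/4+\sum_{j>j_0}(r_j+\delta_n)\le3\epsilon\zeta .
$$

Lemma 2(i) now gives

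$$
\{L_n(\hat\omega)/n\}^{1/2}\le(1+3\epsilon)\Big[\{\inf_\omega L_n(\omega)/n\}^{1/2}+\delta_n\Big]+3\epsilon z_n+\delta_n .
$$

Since $\epsilon$ is arbitrary and $\delta_n=o(z_n)$, the theorem follows. ∎

### A.7. Indistinguishable Alternatives

Let $\psi_v(u)=u_v-1/2$ and $\psi=\psi_1-\psi_2$. Consider a random pair of functions $(e,G)$ with $|G|\le1$, and nonrandom functions $\mu_1,\lambda$ bounded by one.

Given $(e,G)$, draw the sample with uniform covariates, propensity score $e$, and potential outcomes in $\{-1,1\}$ that are independent of $T$ given $U$. Their means are $\mu_1$ and $\mu_0=\pm\lambda G$. Let $\mathbb P_\pm$ be the law of the sample, averaged over $(e,G)$.

**LEMMA 6.** *In Setting A with $p\ge3$, suppose that Condition 5 fails. Along a subsequence, there are random pairs $(e,G)$ and constants $C,\kappa>0$ such that:*

*(a) $\eta<e<1-\eta$, $|G|\le1$ and $\mathrm{Lip}(G)\le C/z_n$;*

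*(b) $\mathrm Ee(u)$ is a constant $\bar e$, and $\int\psi^2\,\mathrm EG\ge\kappa$;*

*(c) the covariance functions of $e$ and of $G$ have squared integral over $\mathbb U\times\mathbb U$ at most $1/n$;*

*(d) the total variation distance between $\mathbb P_+$ and $\mathbb P_-$ tends to zero, uniformly in $\mu_1$ and $\lambda$.*

**Proof.** For some $\epsilon>0$, along a subsequence,

$$
z_n^2\le Cn^{-(2+\epsilon)/p}\,\ell^{-1}\log(2+p/\ell).\tag{11}
$$

Passing to a further subsequence, we may assume that $p/\ell\to0$ or that $p\ge c\ell$. We regard the cube as a torus. Its metric is at most the Euclidean one.

**Case 1: $p/\ell\to0$.** Put $N=\lceil n^{1+\epsilon/2}\rceil$. By (11), $\sqrt p\,N^{1/p}\le C/z_n$.

*Cells.* Let $V(r)$ be the volume of a torus ball of radius $r$, that is, of $\{x\in[-1/2,1/2]^p:|x|\le r\}$. Scaling shows that $V(tr)\le t^pV(r)$ for $t\ge1$. Also $V(r)\le(Cr/\sqrt p)^p$. Choose $r$ with $V(r)=1/N$. Then $p/r\le C\sqrt p\,N^{1/p}\le C/z_n$.

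Given $N$ centers, let cell $i$ consist of the points at distance less than $r$ from center $i$ and more than $r$ from all other centers. The cells are disjoint and have volume at most $1/N$. Call a point *deep* if it is within $r-r/p$ of one center and farther than $r+r/p$ from all the others. For independent uniform centers, any given point is deep with probability

$$
NV(r-r/p)\{1-V(r+r/p)\}^{N-1}\ge\tfrac14(1-3/N)^{N-1}\ge\tfrac1{100}
$$

for large $n$. We can therefore fix centers for which the deep points have volume at least $1/100$.

Let $b_i(u)$ be the minimum of one and $p/r$ times the distance from $u$ to the complement of cell $i$. It equals one at the deep points of cell $i$.

*Prior.* Fix an integer $k>2/\epsilon$ and distinct points $x_0,\dots,x_k\in(\eta,1-\eta)$. Lagrange interpolation gives numbers $a_j$ such that $\sum_ja_jP(x_j)=P(1)$ for every polynomial $P$ of degree at most $k$. Let $(X,S)$ equal $(x_j,\operatorname{sign}a_j)$ with probability $|a_j|/\sum_i|a_i|$. For these polynomials,

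$$
\mathrm E\{SP(X)\}=P(1)\Big/\sum_i|a_i|.\tag{12}
$$

In particular, $\mathrm ES$ is a positive constant.

Take independent copies $(X_i,S_i)$. Set $e=X_i$ on cell $i$ and $e=\mathrm EX$ outside the cells, and put $G=\sum_iS_ib_i$. Then $\mathrm{Lip}(G)\le2p/r$, which gives (a). The set $\{|\psi|\le1/400\}$ has volume at most $1/200$, which gives (b). The covariances vanish unless the two points share a cell, which gives (c).

*Total variation.* The covariates have the same law under $\mathbb P_+$ and $\mathbb P_-$. Given the covariates, the averaged likelihood factors over the cells. A treated unit in cell $i$ contributes $X_i(1+Y\mu_1)/2$, and a control contributes $(1-X_i)(1\pm Y\lambda S_ib_i)/2$.

Suppose that the cell contains at most $k$ units. The difference between its two likelihoods is then $S_iP(X_i)$, where $P$ has degree at most $k$. Either the cell has no control and $P=0$, or $P$ has the factor $1-X_i$. So the difference has mean zero by (12). Units outside the cells have the same likelihood under both signs.

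The total variation distance is thus at most the probability that some cell contains more than $k$ units. This is at most $N(n/N)^{k+1}\le n^{1-k\epsilon/2}\to0$.

**Case 2: $p\ge c\ell$.** Put $x=\max\{1,\ell/\log(2+p/\ell)\}$. By (11) and $z_n\le1$, we have $x\le C/z_n^2$.

*Frequencies.* Let $k=\min(p,\lceil4x\rceil)$, so that $k\le7\ell$ for large $n$. Fix an integer $b\ge\max\{9,\exp(4/c)\}$. Let $\mathcal A$ be the set of vectors in $\{0,\dots,b\}^p$ with exactly $k$ nonzero entries. Then

$$
|\mathcal A|\ge(bp/k)^k\ge n^4 .
$$

For $k=p$, the last inequality follows from the choice of $b$. For $k=\lceil4x\rceil$, it follows from $9p/k\ge2+p/\ell$. Every $\alpha\in\mathcal A$ has $|\alpha|^2\le R:=b^2k\le C/z_n^2$.

*Prior.* Let $W$ be the centered, periodic, stationary Gaussian field with covariance function

$$
\rho(u)=|\mathcal A|^{-1}\sum_{\alpha\in\mathcal A}\cos(2\pi\alpha\cdot u).
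$$

It satisfies $\int\rho^2\le n^{-4}$. Let $\Phi$ be the standard normal distribution function, let $Z\sim N(0,I_p)$ be independent of $W$, and put $\sigma^2=1/(6\pi^2R)$. Define

$$
F(u)=2\Phi\{W(u)\}-1,\qquad\bar F(u)=\mathrm E\{F(u+\sigma Z)\mid W\}.
$$

The derivative of $\bar F$ in a unit direction $v$ is $\sigma^{-1}\mathrm E\{F(u+\sigma Z)\,Z\cdot v\mid W\}$. Hence $\mathrm{Lip}(\bar F)\le1/\sigma\le C/z_n$.

Given $W$, the value $F(u)$ is the mean of $\operatorname{sign}\{W(u)+\varepsilon\}$ for an independent standard normal $\varepsilon$. The Gaussian orthant formula therefore gives

$$
\mathrm E\{F(u)F(u')\}=(2/\pi)\arcsin\{\rho(u-u')/2\}.\tag{13}
$$

The function $(2/\pi)\arcsin(y/2)$ equals $1/3$ at $y=1$ and has slope below $1/2$ on $[-1,1]$. Also $\mathrm E\{1-\rho(\sigma Z)\}\le2\pi^2\sigma^2R=1/3$. Thus $\beta=\mathrm E\{F(u)\bar F(u)\}$, which does not depend on $u$, lies in $[1/6,1/3]$.

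With $\eta_1=1/2-\eta$, set

$$
e=(1+\eta_1F)/2,\qquad G=(\bar F+\eta_1\beta)/2 .
$$

Properties (a) and (b) are immediate, since $\mathrm EF=\mathrm E\bar F=0$. Property (c) follows from (13), together with Jensen's inequality for $\bar F$. By the definition of $\beta$,

$$
\mathrm E[\{1-e(u)\}G(u)]=0\quad\text{for all }u.\tag{14}
$$

*Total variation.* Draw independent copies $Z_i$ of $Z$ and independent standard normals $\varepsilon_i,\varepsilon_i'$. Put

$$
X_i=\big(W(U_i)+\varepsilon_i,\ W(U_i+\sigma Z_i)+\varepsilon_i'\big).
$$

Given $W$ and the covariates, the signs of all these coordinates are independent, with means $F(U_i)$ and $\bar F(U_i)$. The likelihood of unit $i$ is affine in each of these two values separately. We may therefore generate the sample by putting the two signs in their place in the formulas for $e$ and $G$.

Given all $(U_i,Z_i)$, the vector $(X_1,\dots,X_n)$ is centered Gaussian with covariance $\Sigma\ge I$. Let $\Sigma_0\ge I$ consist of the $2\times2$ diagonal blocks of $\Sigma$. The sum of the two Kullback–Leibler divergences between these Gaussian laws is

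$$
\tfrac12\operatorname{tr}\{\Sigma_0^{-1}(\Sigma-\Sigma_0)\Sigma^{-1}(\Sigma-\Sigma_0)\}\le\tfrac12\operatorname{tr}\{(\Sigma-\Sigma_0)^2\}.
$$

For $i\ne j$, the difference $U_i-U_j$ is uniform on the torus. So the right side has mean at most $2n^2\int\rho^2\le2n^{-2}$.

By Pinsker's inequality, each $\mathbb P_\pm$ is within $C/n$ in total variation of the product of its one-observation marginals. By (14), those marginals do not depend on the sign. This proves (d). ∎

### A.8. Proof of Theorem 2

Along the subsequence of Lemma 6, fix a small constant $\theta>0$ and set

$$
a=\theta z_n,\qquad\mu_1=a(\psi_1+\psi_2),\qquad\mu_0=\pm\theta a\,\psi G .
$$

Choose $\theta$ so that both regressions are bounded by $1/2$ and are $1$-Lipschitz, and so that $\theta(1+\eta^{-1/2})\le1/10$. This is possible by Lemma 6(a). Every realization then satisfies Conditions 1–3.

Let $\mathcal S_1$ and $\mathcal S_2$ be the two treatment models. Let $\Pi$ be the orthogonal projection onto $\psi_2\mathcal S_1+\psi_1\mathcal S_2$, a space of dimension at most $C\sqrt n$. The mean of $\|\Pi(e-\bar e)\|^2$ is the trace of $\Pi$ times the covariance operator of $e$. By Lemma 6(c) and the Cauchy–Schwarz inequality, it is at most $Cn^{-1/4}$. Similarly, $\bar G=\int\psi^2G$ has variance at most $n^{-1/2}$. Hence the set $\mathcal G_n$ of realizations with

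$$
\|\Pi(e-\bar e)\|\le n^{-1/16}\quad\text{and}\quad\bar G\ge\kappa/2
$$

has prior probability tending to one.

Take any sequence of realizations in $\mathcal G_n$ and any sequence of signs. Let $g$ be the $L^2(e)$ projection of $\psi_2$ onto $\mathcal S_1$. Since $\int g\psi_2=0$,

$$
\eta\|g\|^2\le\int eg^2=\int eg\psi_2=\int(e-\bar e)g\psi_2\le n^{-1/16}\|g\|.
$$

As $\psi_1\in\mathcal S_1$, the first population treatment fit is $a\psi_1+o(a)$ in $L^2$. In the same way, the second is $a\psi_2+o(a)$.

The common population control fit $\mu_0^*$ depends only on $u_3$, so it is orthogonal to $\psi$. It also satisfies $\|\mu_0^*\|\le\eta^{-1/2}\theta a$. Thus $r=(\mu_0-\mu_0^*)/a$ has $\|r\|\le1/10$ and $\langle r,\psi\rangle=\pm\theta\bar G$.

Write $\omega=(1/2-v,\,1/2+v)$ with $|v|\le1/2$. Since $\xi_n\ge n^cm_n$, Lemmas 1 and 2 give, uniformly in $v$,

$$
\frac{L_n(\omega)}{\theta^2\xi_n}=\mathcal L(v)+o_p(1),\qquad\mathcal L(v)=\big\|\tfrac12(\psi_1+\psi_2)+v\psi-r\big\|^2.\tag{15}
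$$

The functions $(\psi_1+\psi_2)/2$ and $\psi$ are orthogonal, with squared norms $1/24$ and $1/6$. Therefore

$$
\mathcal L(v)=\mathcal L(0)+v^2/6\mp2\theta\bar Gv,\qquad\tfrac1{100}\le\min_v\mathcal L(v)\le1 .
$$

The minimizer $v=\pm6\theta\bar G$ is feasible, because $\bar G\le1/6$. Whenever $\pm v\le0$,

$$
\mathcal L(v)-\min\mathcal L\ge6\theta^2\bar G^2\ge\tfrac32\theta^2\kappa^2.\tag{16}
$$

Let $\check v$ correspond to $\check\omega$. By Lemma 6(d),

$$
\mathbb P_+(\check v\le0)+\mathbb P_-(\check v\ge0)\ge1-o(1).
$$

For each $n$ in the subsequence, we can thus choose a sign and a realization in $\mathcal G_n$ under which $\pm\check v\le0$ has probability at least $1/2-o(1)$. For the other $n$, take $e=1/2$ and $G=0$, for which (15) and the bounds on $\min\mathcal L$ still hold. Equations (15) and (16) give the theorem with $c_*=\theta^2\min(1/200,\kappa^2)$. ∎

### A.9. Proof of Corollary 1

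Suppose that Condition 5 holds. Since $\xi_n\le n$, no subsequence can have $p\ge n^c$ with $c>0$. Hence $p=n^{o(1)}$. By (3) and Lemma 1, Condition 4 holds with $D_n\le n^{1/2-c_0+o(1)}$. For $p\ge4$, Condition 5 also gives $\xi_n\ge n^{1/2-o(1)}$. So Condition 6 holds and Theorem 1 applies.

Suppose that Condition 5 fails for some $\epsilon$. Then it fails for every smaller $\epsilon$. Since $p\ge4$ and $n^{c_0/2}m_n\le n^{1/2-c_0/2}$, it also fails for $\xi_n'=\max(\xi_n,n^{c_0/2}m_n)$. Theorem 2, applied to $\xi_n'\ge\xi_n$, shows that $\xi_n$ is not attainable.

Statements (i)–(iii) are Condition 5 written out in the three cases. ∎
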